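# RETRACTIONS ONTO APPROXIMATE SOLUTION SETS OF EQUILIBRIUM PROBLEMS WITH LIPSCHITZ DEPENDENCE ON THE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar equilibrium problem on a fixed closed bounded convex subset of a Hilbert space. The data are Lipschitz in a parameter from a metric space of Markov type 2, and the tolerance is bounded away from zero. Suppose first that the bifunction is the sum of a continuous monotone variational inequality term and a semicontinuous concave-convex term that is nonnegative on the diagonal. The approximate solution sets may then be nonconvex, yet a Lipschitz selection passes through each of their points. For a compact feasible set and continuous data, these selections form a continuous retraction. For solvable problems that are concave and upper semicontinuous in the first variable, we obtain nonexpansive retractions that are Lipschitz in the tolerance and the parameter. The constants are explicit and do not involve the dimension of the Hilbert space. Both results imply Lipschitz continuity in the Hausdorff metric.

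*Key words and phrases:* Parametric equilibrium problems, Approximate solutions, Lipschitz selection, Nonexpansive retraction, Markov type.

## 1. INTRODUCTION

Optimization problems, saddle point problems and variational inequalities can all be written as equilibrium problems. Without a condition such as strong monotonicity, their exact solutions may jump under small changes of the data. The sets $S_\epsilon(\mu)$ of solutions with tolerance $\epsilon>0$ at the parameter $\mu$ behave better, and their stability has mostly been measured in the Hausdorff metric.

In [3], Attouch and Wets obtained Lipschitz estimates for approximate minimizers of convex functions. In [13, Theorem 2.3], Li, Li and Chen proved that $S_\epsilon(\mu)$ is Hausdorff Lipschitz in $(\epsilon,\mu)$, for $\epsilon$ bounded away from zero. They considered solvable problems on compact sets in normed spaces, with a bifunction that is concave and upper semicontinuous in the first variable and Lipschitz in $\mu$. Anh, Khanh and Tam [1] treated Hölder data and perturbed constraints, and vector problems were studied in [2, 12]. These results use concavity assumptions and compare two sets at a time. They do not provide one Lipschitz rule that continues a given approximate solution to all parameter values.

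For convex sets there are two classical candidates for such a rule. The metric projection is nonexpansive, but in general it is only $1/2$-Hölder with respect to the set [10]. Lipschitz dependence needs more structure; see, for example, [7]. Parametrizations built from the Steiner point [4, Chapter 9], [16] are Lipschitz, but their constants grow with the dimension, and the Steiner point has no Lipschitz substitute in infinite dimensions [17]. Neither construction applies to nonconvex sets.

The purpose of this paper is to construct such rules when the decision space is a Hilbert space and the parameter space has Markov type 2. The second condition holds for all subsets of Hilbert spaces, of $L_p$ with $2\le p<\infty$, and of finite-dimensional normed spaces. In this setting we strengthen [13, Theorem 2.3] in two ways.

* Theorem 2.1 goes beyond concavity. It adds a continuous monotone operator, with no prescribed modulus of continuity, to a concave-convex bifunction that is nonnegative on the diagonal. It gives a Lipschitz selection through every point of the possibly nonconvex sets $S_\epsilon(\mu)$.
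* Theorem 2.2 keeps the assumptions of [13] on the bifunction and drops compactness. It gives retractions onto $S_\epsilon(\mu)$ that are both nonexpansive and Lipschitz in $(\epsilon,\mu)$. They can be arbitrarily close to firmly nonexpansive, and the cost of this has optimal order.

To our knowledge, both results are new. Example 2.3 shows that the restriction on the parameter space cannot simply be omitted.

The use of convex duality together with resolvents of reversible Markov chains is taken from Ball's proof of his Lipschitz extension theorem [6]. We also use a known consequence of the matrix-forest theorem [5, 9]. Averaging does not preserve nonconvex sets, so for Theorem 2.1 we apply these tools to an approximate resolvent of the concave-convex term. The solutions then come from an implicit equation.

Section 2 contains the two theorems and examples showing their limits. Section 3 treats optimization problems and variational inequalities.

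## 2. RETRACTIONS ONTO THE APPROXIMATE SOLUTION SETS OF (PSEP)

Throughout, $X$ is a real Hilbert space, $E\subset X$ is closed, bounded and convex with diameter $D>0$, and $(M,d)$ is a metric space. Given $f:E\times E\times M\to\mathbb R$, we seek $\bar x\in E$ with

$$\text{(PSEP)}\qquad f(\bar x,y,\mu)+\epsilon\ge0,\qquad\forall y\in E.$$

Its solution set is

$$S_\epsilon(\mu)=\{x\in E:h(x,\mu)\le\epsilon\},\qquad h(x,\mu):=\sup_{y\in E}\,(-f(x,y,\mu)).$$

We fix $\tilde\epsilon>0$ and $\ell>0$. For two pairs $(\epsilon,\mu)$ and $(\epsilon',\mu')$ we write

$$\delta=|\epsilon-\epsilon'|+\ell\,d(\mu,\mu').$$

A *retraction family* is a map $P:E\times[\tilde\epsilon,\infty)\times M\to E$ such that $P(x,\epsilon,\mu)\in S_\epsilon(\mu)$ always, and $P(x,\epsilon,\mu)=x$ whenever $x\in S_\epsilon(\mu)$. Continuity in $x$ is not part of this definition.

Suppose that $\|P(x,\epsilon,\mu)-P(x,\epsilon',\mu')\|\le\Lambda\delta$ for all arguments. Then every approximate solution $x$ lies on the Lipschitz selection $P(x,\cdot,\cdot)$. In particular, the Hausdorff distance satisfies

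$$H(S_\epsilon(\mu),S_{\epsilon'}(\mu'))\le\Lambda\delta,$$

which is the conclusion of [13, Theorem 2.3].

The space $M$ has *Markov type 2 with constant* $K\ge1$ [6, 15] if

$$\sum_{i,j}\pi_i(B^k)_{ij}\,d(\mu_i,\mu_j)^2\le K^2k\sum_{i,j}\pi_iB_{ij}\,d(\mu_i,\mu_j)^2\tag{1}$$

for all $n,k\ge1$, all $\mu_1,\dots,\mu_n\in M$, all probability vectors $\pi$, and all stochastic matrices $B$ with $\pi_iB_{ij}=\pi_jB_{ji}$. One can take $K=1$ in a Hilbert space [6] and $K=4\sqrt{p-1}$ in $L_p$, $2\le p<\infty$ [15]. By John's theorem, one can take $K=\sqrt m$ in an $m$-dimensional normed space.

Recall that $E$ is weakly compact and that lower semicontinuous convex functions on $E$ are weakly lower semicontinuous. We use the minimax theorem [11] in the following form. If a real function $\Phi(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$.

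A *system of weights* on $\{1,\dots,n\}$ consists of numbers $\pi_i>0$ with sum $1$ and numbers $c_{ij}=c_{ji}>0$ for $i\ne j$. For an array $F=(F_{ij})$, put $[F]_0=\sum_{i\ne j}c_{ij}F_{ij}$.

**Lemma 2.1.** *Let $U_i$ and $V_{ij}=V_{ji}$ $(1\le i,j\le n,\ i\ne j)$ be real lower semicontinuous convex functions on a compact convex set. Suppose that for every system of weights there is a point at which $\sum_i\pi_iU_i+[V]_0\le0$. Then there is a point at which all $U_i$ and $V_{ij}$ are nonpositive.*

*Proof.* Otherwise the maximum of these functions has a positive minimum. By the minimax theorem, so does some convex combination of them. The functions are bounded below, so this remains true after a small increase of all coefficients. Symmetrizing and rescaling the coefficients gives a system of weights that contradicts the assumption. ■

For a system of weights and $t>0$, define

$$(La)_i=\frac1{\pi_i}\sum_{j\ne i}c_{ij}(a_i-a_j),\qquad R_t=(I+tL)^{-1},\qquad [F]_t=\frac1t\sum_{i,j}\pi_i(R_t)_{ij}F_{ij}.$$

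These matrices act on $\mathbb R^n$ and on $X^n$, which carry the inner product $\langle a,b\rangle_\pi=\sum_i\pi_i\langle a_i,b_i\rangle$. We have

$$[\langle a_i-a_j,b_i-b_j\rangle]_0=2\langle a,Lb\rangle_\pi.\tag{2}$$

Thus $L$ is self-adjoint and nonnegative, and its kernel consists of the constant vectors. Let $\lambda_k$ be its eigenvalues, and let $\hat a_k$ be the coefficients of $a$ in a corresponding orthonormal eigenbasis of $\mathbb R^n$.

For a partition $\mathcal C$ of $\{1,\dots,n\}$, put $A^{\mathcal C}_{ij}=\pi_j/\pi(C)$ if $i$ and $j$ lie in the same cell $C$, and $A^{\mathcal C}_{ij}=0$ otherwise. Here $\pi(C)=\sum_{i\in C}\pi_i$.

The following facts are known; see [5, 9] for (a) and [6] for (b) and (c). We include short proofs.

**Lemma 2.2.** *Let $t>0$ and $\sigma_k=(1+t\lambda_k)^{-1}$.*

(a) *$R_t$ is a convex combination of the matrices $A^{\mathcal C}$. In particular, it is stochastic and $\pi_i(R_t)_{ij}$ is symmetric.*

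(b) *For $a,b$ in $X^n$ or in $\mathbb R^n$,*

$$[\langle a_i-a_j,b_i-b_j\rangle]_t=2\sum_k\lambda_k\sigma_k\langle\hat a_k,\hat b_k\rangle.$$

*In particular, $[\|a_i-a_j\|^2]_t\le[\|a_i-a_j\|^2]_0$.*

(c) *If (1) holds, then $[d(\mu_i,\mu_j)^2]_t\le K^2[d(\mu_i,\mu_j)^2]_0$.*

*Proof.* (a) Let $\Pi=\operatorname{diag}(\pi_i)$. Then $R_t=W(c)^{-1}\Pi$, where

$$W(c)=\Pi+t\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T.$$

This matrix is positive definite for all $c\ge0$. For positive definite $W$ and $s\ge0$,

$$(W+svv^T)^{-1}=W^{-1}-\frac{s}{1+s\,v^TW^{-1}v}\,W^{-1}vv^TW^{-1}.$$

Hence $W(c)^{-1}$ moves monotonically along a segment when one $c_{ij}$ runs through $[0,N]$. For $N\ge\max c_{ij}$, it follows that $R_t$ is a convex combination of the matrices $W(c')^{-1}\Pi$ with all $c'_{ij}\in\{0,N\}$.

Fix the graph of pairs with $c'_{ij}=N$ and let $N\to\infty$. The corresponding matrix tends to the $\pi$-orthogonal projection onto the vectors that are constant on each component of the graph. This projection is one of the $A^{\mathcal C}$. Passing to a convergent subsequence of the coefficients proves (a).

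(b) By (a), the left side equals $\frac2t\langle a,(I-R_t)b\rangle_\pi$. Moreover, $1-\sigma_k=t\lambda_k\sigma_k$. The last assertion follows from (2) and $\sigma_k\le1$.

(c) For large $\omega$, the matrix $B=I-L/\omega$ is stochastic, and $\pi_iB_{ij}=c_{ij}/\omega$ for $i\ne j$. With $q=t\omega/(1+t\omega)$ we have

$$R_t=(1-q)\sum_{k\ge0}q^kB^k,\qquad(1-q)\sum_{k\ge0}kq^k=t\omega.$$

Apply (1) to each term. ■

The next lemma provides an approximate resolvent. Its essential feature is that the error in (4) is quadratic in $d(\mu,\mu')$.

**Lemma 2.3.** *Let $M$ have Markov type 2 with constant $K$. Suppose that $\psi:E\times E\times M\to\mathbb R$ satisfies the following conditions for all $x,y\in E$ and $\mu\in M$:*

(i) *$\psi(\cdot,y,\mu)$ is concave and upper semicontinuous, $\psi(x,\cdot,\mu)$ is convex and lower semicontinuous, and $\psi(x,x,\mu)\ge0$;*

(ii) *$\psi(x,y,\cdot)$ is $\ell$-Lipschitz.*

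*Then for each $\eta>0$ there is $J:X\times M\to E$ such that any values $z=J(u,\mu)$ and $z'=J(u',\mu')$ satisfy*

$$\psi(z,y,\mu)\ge\langle u-z,y-z\rangle-\eta,\qquad\forall y\in E,\tag{3}$$

$$\langle u-u',z-z'\rangle\ge\|z-z'\|^2-\frac{K^2\ell^2}{2\eta}\,d(\mu,\mu')^2.\tag{4}$$

*Proof.* Each requirement defines a closed subset of $E^{X\times M}$, which is compact in the product of the weak topologies. It therefore suffices to treat finitely many distinct pairs $(u_i,\mu_i)$, $1\le i\le n$.

Put $d_{ij}=d(\mu_i,\mu_j)$ and $\alpha=K^2\ell^2/(2\eta)$. On $E^n$ consider the real lower semicontinuous convex functions

$$U_i(z)=\sup_{y\in E}\{\langle u_i-z_i,y-z_i\rangle-\psi(z_i,y,\mu_i)\}-\eta,$$

$$V_{ij}(z)=\|z_i-z_j\|^2-\langle u_i-u_j,z_i-z_j\rangle-\alpha d_{ij}^2.$$

Fix a system of weights. For $z,y\in E^n$ let

$$\Psi(z,y)=\sum_i\pi_i\psi(z_i,y_i,\mu_i),\qquad\Phi(z,y)=\langle u-z,\;y-(I+2L)z\rangle_\pi-\Psi(z,y).$$

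By (2),

$$\sum_i\pi_iU_i(z)+[V(z)]_0=\sup_{y\in E^n}\Phi(z,y)-\eta-\alpha[d_{ij}^2]_0.\tag{5}$$

The function $\Phi$ is convex and lower semicontinuous in $z$, and concave in $y$. Apply the minimax theorem, and then choose $z=R_2y$, which belongs to $E^n$. This gives

$$\min_z\sup_y\Phi(z,y)\le\sup_y\,(-\Psi(R_2y,y)).\tag{6}$$

Let $C$ be a cell of a partition $\mathcal C$, and let $\bar y=\sum_{i\in C}\pi_iy_i/\pi(C)$. For every $j\in C$, conditions (i) and (ii) give

$$\sum_{i\in C}\pi_i\psi(\bar y,y_i,\mu_i)\ge\pi(C)\psi(\bar y,\bar y,\mu_j)-\ell\sum_{i\in C}\pi_id_{ij}\ge-\ell\sum_{i\in C}\pi_id_{ij}.$$

Average over $j\in C$ with weights $\pi_j/\pi(C)$ and sum over the cells. We obtain

$$\Psi(A^{\mathcal C}y,y)\ge-\ell\sum_{i,j}\pi_iA^{\mathcal C}_{ij}d_{ij}.$$

Now use Lemma 2.2(a) and the concavity of $\Psi(\cdot,y)$, followed by the Cauchy–Schwarz inequality and Lemma 2.2(c):

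$$-\Psi(R_2y,y)\le\ell\sum_{i,j}\pi_i(R_2)_{ij}d_{ij}\le\ell K\big(2[d_{ij}^2]_0\big)^{1/2}\le\eta+\alpha[d_{ij}^2]_0.$$

By (6), the expression (5) is nonpositive for some $z$. Lemma 2.1 completes the proof. ■

**Theorem 2.1.** *Let $M$ have Markov type 2 with constant $K$, and let*

$$f(x,y,\mu)=\langle g(x,\mu),y-x\rangle+\psi(x,y,\mu).$$

*Assume that $\psi$ satisfies (i) and (ii) of Lemma 2.3, and that:*

(iii) *each $g(\cdot,\mu):X\to X$ is continuous and monotone (if $E$ is compact, it need only be defined, continuous and monotone on $E$);*

(iv) *for each $x\in E$, $g(x,\cdot)$ is $(\ell/D)$-Lipschitz.*

*Then there is a retraction family $P$ such that*

$$\|P(x,\epsilon,\mu)-P(x,\epsilon',\mu')\|\le\frac{12KD}{\tilde\epsilon}\big(|\epsilon-\epsilon'|+\ell\,d(\mu,\mu')\big)\tag{7}$$

*for all $x\in E$, $\epsilon,\epsilon'\ge\tilde\epsilon$ and $\mu,\mu'\in M$. If $E$ is compact and each $\psi(\cdot,\cdot,\mu)$ is continuous, then $P$ is also continuous.*

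*Proof.* Translate $E$ so that $0\in E$. Divide the space variable by $D$, divide $f$ and $\epsilon$ by $\tilde\epsilon$, and replace $d$ by $\ell d/\tilde\epsilon$. We may thus assume that $D=\tilde\epsilon=\ell=1$.

Take $J$ from Lemma 2.3 with $\eta=1/4$. For $y,z\in E$ we have $\langle z,y-z\rangle\le\|z\|-\|z\|^2\le1/4$. Hence (3) gives

$$\psi(z,y,\mu)\ge\langle u,y-z\rangle-\tfrac12\qquad\text{for }z=J(u,\mu),\ y\in E.\tag{8}$$

Fix $x\in E$. We omit $\mu$ when only one parameter value occurs.

(a) *An implicit step.* We claim that for each $t\in(0,1]$ the system

$$z=J(u),\qquad v=(1-t)x+tz,\qquad g(v)=(1-t)g(x)-tu\tag{9}$$

has a solution. It is equivalent to $z=J(-G(z))$, where

$$G(z)=g(x)+t^{-1}\big(g((1-t)x+tz)-g(x)\big).$$

By (4), $J(\cdot,\mu)$ is monotone and nonexpansive. If $E$ is compact, Schauder's theorem gives a solution.

Otherwise $G$ is continuous and monotone on $X$. We use three standard facts [8]: such an operator is maximal monotone; its sum with any maximal monotone operator is maximal monotone; and a maximal monotone operator with bounded domain is surjective. The inverse relation $J(\cdot,\mu)^{-1}$ is maximal monotone with domain in $E$. Therefore $J(\cdot,\mu)^{-1}+G$ has a zero, which proves the claim.

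For a solution of (9), put

$$a=u+g(x),\qquad s=-t\langle a,z-x\rangle=\langle g(v)-g(x),z-x\rangle.$$

Monotonicity of $g$ and (8) with $y=x$ show that

$$0\le s\le\Gamma t,\qquad\Gamma:=\max_{y\in E}\psi(y,x)+\|g(x)\|+\tfrac12<\infty.\tag{10}$$

By (9), the concavity of $\psi(\cdot,y)$ and (8), for all $y\in E$,

$$\begin{aligned}f(v,y)&\ge(1-t)\{\langle g(x),y-v\rangle+\psi(x,y)\}+t\{\psi(z,y)-\langle u,y-v\rangle\}\\&=(1-t)f(x,y)+t\{\psi(z,y)-\langle u,y-z\rangle\}+(1-t)s\\&\ge(1-t)(f(x,y)+s)-t/2.\end{aligned}$$

The number $h(x)$ is finite, because $f(x,\cdot)$ is convex and lower semicontinuous. Thus

$$h(v)\le(1-t)(h(x)-s)+t/2.\tag{11}$$

For $t=0$ we put $z=v=x$ and $s=0$. Then (10) and (11) still hold.

(b) *Comparison of two steps.* Consider solutions for $(t,\mu)$ and $(t',\mu')$ with the same $x$ and with $t,t'>0$. Write $d=d(\mu,\mu')$. Since $v-v'=t(z-x)-t'(z'-x)$, expansion gives

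$$\langle ta-t'a',v-v'\rangle=tt'\langle a-a',z-z'\rangle-(t-t')(s-s').$$

We have $ta=g(x,\mu)-g(v,\mu)$, and likewise for $t'a'$. By (iii) and (iv), the left side is at most $2d\|v-v'\|$. By (4) and (iv),

$$\langle a-a',z-z'\rangle\ge\|z-z'\|^2-d\|z-z'\|-2K^2d^2.$$

Consequently,

$$tt'\|z-z'\|^2\le(t-t')(s-s')+2d\|v-v'\|+tt'd\|z-z'\|+2K^2d^2.\tag{12}$$

This also holds if $tt'=0$, because $s,s'\ge0$.

Take $\mu=\mu'$ in (12). It shows that $z$, and hence $s$, is uniquely determined by $t$, and that $s(t)$ is nondecreasing. Since $s$ is bounded, it also shows that $z(t)$ is continuous on $(0,1]$. By the continuity of $g$ and (10), $s(t)$ is continuous on $[0,1]$.

(c) *Choice of the step.* For $\epsilon\ge1$ put $r=2\max\{h(x,\mu)-\epsilon,0\}$. The function $t+s(t)$ is continuous, strictly increasing and zero at $0$. So there is exactly one $t\in[0,1]$ such that

$$t+s(t)\le r,\qquad\text{with equality if }t<1.\tag{13}$$

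Let $P(x,\epsilon,\mu)$ be the corresponding point $v$.

If $x\in S_\epsilon(\mu)$, then $r=t=0$ and $v=x$. If $t=1$, then (11) gives $h(v)\le1/2\le\epsilon$. If $t<1$, then $h(x)\le\epsilon+(t+s)/2$, and (11) gives

$$h(v)-\epsilon\le(1-t)\frac{t-s}2-t\Big(\epsilon-\frac12\Big)\le0.$$

Thus $P$ is a retraction family.

(d) *The Lipschitz estimate.* Compare the choices for $(\epsilon,\mu)$ and $(\epsilon',\mu')$. Since $h(x,\cdot)$ is $2$-Lipschitz, $|r-r'|\le4\delta$. The number $r-t-s$ is nonnegative and vanishes unless $t=1$, and the same is true of $r'-t'-s'$ and $t'$. Therefore

$$(t-t')(s-s')\le(t-t')(r-r')-(t-t')^2.$$

Put $Z=\big(tt'\|z-z'\|^2+(t-t')^2\big)^{1/2}$. Then

$$\|v-v'\|\le\min\{t,t'\}\|z-z'\|+|t-t'|\le\sqrt2\,Z.$$

Substitution in (12) yields

$$Z^2\le(4+2\sqrt2+1)\delta Z+2K^2\delta^2\le8K\delta Z+2K^2\delta^2.$$

Hence $Z\le(4+3\sqrt2)K\delta$, and $\|v-v'\|\le(6+4\sqrt2)K\delta\le12K\delta$. This is (7).

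(e) *Continuity.* Let $E$ be compact and let each $\psi(\cdot,\cdot,\mu)$ be continuous. By (7), it suffices to fix $(\epsilon,\mu)$ and take $x_n\to x$. Then $r_n\to r$, because $h(\cdot,\mu)$ is continuous. Consider any subsequence along which $(t_n,z_n)$ converges, say to $(t,z)$.

If $t>0$, then (9) and (13) pass to the limit, and uniqueness gives $v_n\to P(x,\epsilon,\mu)$. If $t=0$, then $v_n\to x$. In that case $r_n=t_n+s_n$ for large $n$, and $\Gamma$ in (10) is bounded on $E$. So $r=0$ and $x=P(x,\epsilon,\mu)$. By compactness, the whole sequence $v_n$ converges to $P(x,\epsilon,\mu)$. ■

The following example shows that Theorem 2.1 covers solution sets that no concave bifunction can produce.

**Example 2.1.** Let $E=[0,1]^2$, $\psi=0$ and $g(x)=(\chi(x_1),\chi(x_2))$, where $\chi(s)=\min\{1,\max\{4s-1,0\}\}$. Then $g$ is continuous and monotone, and $h(x)=x_1\chi(x_1)+x_2\chi(x_2)$. The set $S_{3/4}$ contains $(3/4,1/4)$ and $(1/4,3/4)$, but not their midpoint. Fixed point sets of nonexpansive self-maps of $E$ are convex, so no retraction onto $S_{3/4}$ is nonexpansive.

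We now turn to the concave case, where nonexpansiveness can be achieved. Consider the following conditions, which require no convexity in $y$:

(A1) each $f(\cdot,y,\mu)$ is concave and upper semicontinuous;

(A2) each $f(x,y,\cdot)$ is $\ell$-Lipschitz;

(A3) $S_\epsilon(\mu)\ne\emptyset$ for all $\epsilon>0$ and $\mu\in M$.

Under these conditions $h(\cdot,\mu)$ is convex and lower semicontinuous, possibly with the value $+\infty$, and $h(x,\mu)\le h(x,\mu')+\ell d(\mu,\mu')$. The next lemma is the convexity argument of [3, 13] with an explicit constant. It is valid in any normed space.

**Lemma 2.4.** *Under (A1)–(A3), for all $\epsilon,\epsilon'>0$ and $\mu,\mu'\in M$,*

$$H(S_\epsilon(\mu),S_{\epsilon'}(\mu'))\le\frac{D\,\delta}{\max\{\epsilon,\epsilon'\}}.$$

*Proof.* Let $x\in S_\epsilon(\mu)$. Then $h(x,\mu')\le\beta:=\epsilon+\ell d(\mu,\mu')$. If $\beta\le\epsilon'$, then $x\in S_{\epsilon'}(\mu')$. Otherwise take $0<\eta<\epsilon'$, $y\in S_\eta(\mu')$ and $\tau=(\beta-\epsilon')/(\beta-\eta)$. By convexity, $(1-\tau)x+\tau y\in S_{\epsilon'}(\mu')$. Letting $\eta\to0$ gives

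$$\operatorname{dist}(x,S_{\epsilon'}(\mu'))\le D\,\frac{\beta-\epsilon'}{\beta}\le\frac{D\delta}{\max\{\epsilon,\epsilon'\}}.$$

Now exchange the two pairs. ■

**Theorem 2.2.** *Let $M$ have Markov type 2 with constant $K$, assume (A1)–(A3), and let $0\le\kappa<1$. Then there is a retraction family $P$ such that any values $p=P(x,\epsilon,\mu)$ and $p'=P(x',\epsilon',\mu')$ satisfy*

$$\|p-p'\|^2+\kappa\|(x-p)-(x'-p')\|^2\le\|x-x'\|^2+\frac{162K^2D^2}{(1-\kappa)\tilde\epsilon^{\,2}}\,\delta^2.\tag{14}$$

*In particular, each $P(\cdot,\epsilon,\mu)$ is a nonexpansive retraction of $E$ onto $S_\epsilon(\mu)$.*

*Proof.* As before, we may assume that $D=\tilde\epsilon=\ell=1$. Put

$$\theta=\frac{1-\kappa}{9-\kappa},\qquad\gamma=\frac4{\theta(1-\theta)}=\frac{(9-\kappa)^2}{2(1-\kappa)},\qquad Q(a,b)=\|a\|^2+\kappa\|b-a\|^2-\|b\|^2.$$

Then $2\gamma\theta^2=1-\kappa$ and $4\gamma\le162/(1-\kappa)$. The function $Q(\cdot,b)$ is convex and $Q(0,b)\le0$. Therefore

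$$Q(\sigma a,b)\le\sigma Q(a,b),\qquad0\le\sigma\le1.\tag{15}$$

(a) *Projection onto a smaller set.* Let $w=(x,\epsilon,\mu)$ with $x\in E$ and $\epsilon\ge1$. By Lemma 2.4, the function $r\mapsto\operatorname{dist}(x,S_{\epsilon-\theta r}(\mu))$ maps $[0,1]$ continuously into itself. Choose a fixed point $r=r(w)$, taking $r=0$ if $x\in S_\epsilon(\mu)$. Let $z=z(w)$ be the metric projection of $x$ onto $T=S_{\epsilon-\theta r}(\mu)$. Then $\|x-z\|=r$.

For a second triple $w'$, put $b=\delta+\theta|r-r'|$. Then

$$h(z',\mu)\le\epsilon'-\theta r'+d(\mu,\mu')\le\epsilon-\theta r+b.\tag{16}$$

Lemma 2.4 gives $H(T,T')\le b/(1-\theta)$. The variational inequality for the projection gives

$$\langle x-z,z'-z\rangle\le rH(T,T'),\qquad\langle x'-z',z-z'\rangle\le r'H(T,T').$$

Adding these inequalities and expanding $\|x-x'\|^2$, we find

$$\|z-z'\|^2+\|(x-z)-(x'-z')\|^2\le\|x-x'\|^2+\frac{2(r+r')b}{1-\theta}.$$

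Since $\|(x-z)-(x'-z')\|\ge|r-r'|$, it follows that

$$Q(z-z',x-x')\le\frac{2(r+r')b}{1-\theta}-2\gamma\theta^2(r-r')^2.\tag{17}$$

(b) *Averaging over finitely many triples.* Fix distinct $w_1,\dots,w_n$ and $\eta>0$. Use subscripts for the quantities in (a), and put

$$\beta_{ij}=b_{ij}^2+\eta\|x_i-x_j\|^2.$$

For a stochastic matrix $m$, let $p_i=\sum_jm_{ij}z_j$ and

$$U_i(m)=\sum_jm_{ij}\beta_{ij}-\theta^2r_i^2,$$

$$V_{ij}(m)=Q(p_i-p_j,x_i-x_j)-4\gamma K^2\delta_{ij}^2-\gamma\eta\|x_i-x_j\|^2.$$

These functions are convex and continuous in $m$. We claim that they are all nonpositive for some $m$.

If all $r_i$ vanish, take $m=I$. Otherwise fix a system of weights, in order to apply Lemma 2.1, and put $\rho=\sum_i\pi_ir_i^2>0$. We have

$$\sum_i\pi_iU_i(R_t)=t[\beta]_t-\theta^2\rho.$$

This is continuous in $t>0$. It is negative for small $t$, because $R_t\to I$ and $\beta_{ii}=0$.

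*Case 1: it is negative for all $t>0$.* Take $m=\lim_{t\to\infty}R_t$. All rows of $m$ equal $\pi$, so all $p_i$ coincide and $V_{ij}(m)\le0$. Also $\sum_i\pi_iU_i(m)\le0$.

*Case 2: $t[\beta]_t=\theta^2\rho$ for some $t>0$.* Take $m=R_t$, so that $\sum_i\pi_iU_i(m)=0$ and $\hat p_k=\sigma_k\hat z_k$. The form $Q$ is a linear combination of inner products. Thus (2), (15) and Lemma 2.2(b) give

$$\begin{aligned}{}[Q(p_i-p_j,x_i-x_j)]_0&=2\sum_k\lambda_kQ(\sigma_k\hat z_k,\hat x_k)\\&\le2\sum_k\lambda_k\sigma_kQ(\hat z_k,\hat x_k)=[Q(z_i-z_j,x_i-x_j)]_t.\end{aligned}\tag{18}$$

By the choice of $t$,

$$[(r_i+r_j)^2]_t\le4\rho/t=4[\beta]_t/\theta^2.$$

The Cauchy–Schwarz inequality then gives $[(r_i+r_j)b_{ij}]_t\le2[\beta]_t/\theta$. Using (17) and $b_{ij}^2\le2\delta_{ij}^2+2\theta^2(r_i-r_j)^2$, we obtain

$$\begin{aligned}{}[Q(z_i-z_j,x_i-x_j)]_t&\le\gamma[\beta]_t-2\gamma\theta^2[(r_i-r_j)^2]_t\\&\le2\gamma[\delta_{ij}^2]_t+\gamma\eta[\|x_i-x_j\|^2]_t.\end{aligned}\tag{19}$$

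By Lemma 2.2(b) and (c), $[\|x_i-x_j\|^2]_t\le[\|x_i-x_j\|^2]_0$ and

$$[\delta_{ij}^2]_t\le2[(\epsilon_i-\epsilon_j)^2]_0+2K^2[d(\mu_i,\mu_j)^2]_0\le2K^2[\delta_{ij}^2]_0.$$

So (18) and (19) imply $[V(m)]_0\le0$.

In both cases the hypothesis of Lemma 2.1 holds, and the claim follows.

(c) *Conclusion.* Take $m$ as in the claim. From $U_i(m)\le0$ and the Cauchy–Schwarz inequality, $\sum_jm_{ij}b_{ij}\le\theta r_i$. Convexity and (16) give $h(p_i,\mu_i)\le\epsilon_i$, that is, $p_i\in S_{\epsilon_i}(\mu_i)$.

If $x_i\in S_{\epsilon_i}(\mu_i)$, then $r_i=0$, so $\beta_{ij}=0$ whenever $m_{ij}>0$. For such $j$ we have $x_j=x_i$ and $r_j=0$, hence $z_j=x_i$. Thus $p_i=x_i$.

Now consider the defining conditions of a retraction family, together with the conditions

$$Q(P(w)-P(w'),x-x')\le4\gamma K^2\delta^2+\gamma\eta\|x-x'\|^2$$

for all $w,w'$ and all $\eta>0$. Each is closed in the product of weakly compact copies of $E$. We have shown that any finitely many of them can be met. Hence some $P$ meets all of them, and letting $\eta\to0$ gives (14). ■

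The next example shows that the dependence on $\kappa$ in (14) has the right order, already in the plane.

**Example 2.2.** Let $E=[0,1]\times[-1,1]$, $M=[0,1]$ and

$$f(x,y,\mu)=-1-x_2-\max\{\mu-\sqrt\mu\,x_1,0\}.$$

Conditions (A1)–(A3) hold with $\ell=1$, and $(1,-1)$ is always an exact solution. Let $e=(0,1)$ and $a\in[0,1]$. The point $q_a=(a,0)$ lies in $S_1(a^2)$. Every $y\in S_1(a^2)$ satisfies

$$\langle e-q_a,y-q_a\rangle=y_2+a^2-ay_1\le0.$$

So $q_a$ is the metric projection of $e$ onto $S_1(a^2)$.

Suppose that a retraction family satisfies (14) at $\epsilon=\epsilon'=1$ for some $\kappa\in[0,1]$, with the last term replaced by $\Lambda^2|\mu-\mu'|^2$. Take $x=e$, $x'=q_a$ and $\mu=\mu'=a^2$. Since $\|e-P(e,1,a^2)\|\ge\|e-q_a\|$, we get

$$\|P(e,1,a^2)-q_a\|\le\omega:=\sqrt{2(1-\kappa)}.$$

Comparison of $\mu=a^2$ with $\mu'=0$ at $x=x'=e$ then gives $a-2\omega\le\Lambda a^2$ for all $a\in[0,1]$. This is impossible for $\kappa=1$. For $31/32\le\kappa<1$, the choice $a=4\omega$ gives

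$$\Lambda^2\ge\frac1{128(1-\kappa)}.$$

The last example uses a standard averaging argument on the discrete cube. It shows that the factor $K$ is needed in both theorems.

**Example 2.3.** Let $E=n^{-1/2}[-1,1]^n$ in Euclidean space. Let $M=\{-1,1\}^n$ with $d(\mu,\nu)=\frac1n\sum_i|\mu_i-\nu_i|$, and let $f(x,y,\mu)=n^{-1/2}\langle x-y,\mu\rangle$. Both theorems apply, with $g=0$, $D=\ell=2$ and $K=\sqrt n$.

Every selection $p$ of $S_{1/2}$ satisfies $\langle p(\mu),\mu\rangle\ge\sqrt n/2$. So for some $i$ the mean of $\mu_ip_i(\mu)$ over $M$ is at least $1/(2\sqrt n)$. Hence there are $\mu,\nu$, differing only in coordinate $i$, with $|p_i(\mu)-p_i(\nu)|\ge1/\sqrt n$. As $d(\mu,\nu)=2/n$, the Lipschitz constant of $p$ is at least $\sqrt n/2=K/2$.

By rescaling, the order $KD\ell/\tilde\epsilon$ of the Lipschitz constant in $\mu$ is optimal. In particular, no bound depending only on $D$, $\ell$ and $\tilde\epsilon$ holds for all compact parameter sets in $\ell_1$, although Lemma 2.4 gives such a bound for the Hausdorff distance.

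## 3. APPLICATIONS

We now specialize the results to the two classes of problems considered in [13, Section 3]. The assumptions on $X$ and $E$ remain those of Section 2.

### 3.1. Optimization Problems

For $\phi:E\times M\to\mathbb R$, put

$$\bar S_\epsilon(\mu)=\{x\in E:\phi(x,\mu)\le\inf_{y\in E}\phi(y,\mu)+\epsilon\}.$$

**Corollary 3.1.** *Let $M$ have Markov type 2 with constant $K$. Assume that each $\phi(\cdot,\mu)$ is convex and lower semicontinuous, and that each $\phi(x,\cdot)$ is $\frac\ell2$-Lipschitz. Then there are retractions $P(\cdot,\epsilon,\mu)$ of the whole space $X$ onto $\bar S_\epsilon(\mu)$, for $\epsilon\ge\tilde\epsilon$ and $\mu\in M$, such that*

$$\|P(x,\epsilon,\mu)-P(x',\epsilon',\mu')\|^2\le\|x-x'\|^2+\Big(\frac{13KD}{\tilde\epsilon}\Big)^2\delta^2.$$

*Proof.* The function $\phi(\cdot,\mu)$ attains its minimum on $E$, so $f(x,y,\mu)=\phi(y,\mu)-\phi(x,\mu)$ satisfies (A1)–(A3). Apply Theorem 2.2 with $\kappa=0$, and precede the resulting retractions by the metric projection onto $E$. ■

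### 3.2. Variational Inequalities

Let $S^I_\epsilon(\mu)$ be the set of $\bar x\in E$ that satisfy the mixed variational inequality

$$\langle g(\bar x,\mu),y-\bar x\rangle+\phi(y,\mu)-\phi(\bar x,\mu)+\epsilon\ge0,\qquad\forall y\in E.$$

**Corollary 3.2.** *Let $g$ satisfy (iii) and (iv) of Theorem 2.1.*

(a) *If $M$ and $\phi$ are as in Corollary 3.1, then $S^I$ has a retraction family satisfying (7).*

(b) *If $\phi=0$, then for every metric space $M$ the mapping $S^I$ has a retraction family satisfying (7) with $K=1$. It is continuous if $E$ is compact.*

*Proof.* For (a), apply Theorem 2.1 with $\psi(x,y,\mu)=\phi(y,\mu)-\phi(x,\mu)$. For (b), note that Markov type entered the proof of Theorem 2.1 only through Lemma 2.3. When $\psi=0$, the metric projection $J(u,\mu)=\operatorname{Proj}_E(u)$ satisfies (3) and (4) without the error terms. ■

**Remark 3.1.** In [13, Corollary 3.2], the operator $g(\cdot,\mu)$ is affine as well as monotone. For continuous operators on Hilbert spaces, Corollary 3.2 removes affinity and replaces the Hausdorff estimate by Lipschitz selections through all approximate solutions. A precursor of the decrease estimate (11) is the result of Marcotte and Dussault [14] that, for a smooth monotone operator, the Newton direction is a descent direction for the nonconvex gap function.
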